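# Linear Neighborhood Complexity Gives Constant Sign Rank for Inner Product Graph Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner product decoder with cutoffs can reproduce large graphs exactly from very few latent dimensions. We give a counting condition that guarantees this, for dense and sparse graphs alike. If the nodes of a graph have at most $Cm$ distinct neighborhoods inside every set of $m$ nodes, then its complex sign rank is bounded in terms of $C$ alone. The previous bound grew logarithmically with the number of nodes, and no superlinear function can replace $Cm$. The main step shows that such graphs have radius-1 merge-width $O(C^9)$, where the previous bound was also logarithmic.

## 1 Introduction

### 1.1 Background

A graph autoencoder assigns a latent vector to each of $N$ nodes and predicts edges from inner products (Kipf & Welling, 2016). Lee, Zhang and Kondor (2024) measured the capacity of this decoder by a sign rank. They showed that a star needs a number of real dimensions proportional to $N$, but only one complex dimension. This led them to add *cutoffs*, coordinates that enter the inner product with a negative sign. With cutoffs, ten dimensions sufficed for every molecule they tested.

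Their work leaves open which graphs the augmented decoder can reconstruct in a dimension independent of $N$. We find the threshold for this in terms of the shatter function, the basic quantity of VC theory.

Section 2 states the results. Section 3 proves the structure theorem, and Section 4 turns that structure into latent vectors. Section 5 gives lower bounds and Section 6 concludes. Two technical lemmas are proved in Appendix A.

### 1.2 Problem motivation

Let $G$ have node set $V$, adjacency matrix $\mathbf A$ and neighborhoods $\Gamma(v)$. Its *neighborhood complexity*, or shatter function, is
$$\pi_G(m)=\max_{S\subseteq V,\ |S|\le m}\ \bigl|\{\Gamma(v)\cap S: v\in V\}\bigr| .$$
It counts the kinds of node that $m$ landmarks can tell apart. An exact embedding in $d$ real coordinates forces $\pi_G(m)=O(m^d)$, and we ask for a converse. Polynomial growth is not enough, since VC dimension 2 already allows sign rank $N^{1/2-o(1)}$ (Alon, Moran & Yehudayoff, 2016).

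Linear growth is a natural candidate, because many well-studied families have it. These include planar graphs and classes of bounded expansion (Reidl et al., 2019), and classes of bounded twin-width, merge-width or flip-width (see Bonamy & Geniet, 2025). The difficulty is that a bound on $\pi_G$ comes with no geometry and no decomposition.

### 1.3 Notable related work

Alon, Moran and Yehudayoff (2016) proved that VC dimension 1 gives sign rank at most 3. For larger shatter functions they order the columns so that each row changes sign rarely, following Welzl (1988). With the packing lemma of Haussler (1995), this method gives sign rank $O_C(\log N)$ when $\pi_G(m)\le Cm$. To our knowledge this was the best bound. The method cannot do better, since some cographs need $\Omega(\log N)$ sign changes in every order (Crespelle & Gambette, 2014).

Bounds independent of $N$ are known for bounded degree and bounded arboricity (Chanpuriya et al., 2020; 2023), and for structurally bounded expansion (Esperet, Harms & Kupavskii, 2022). Each rests on an underlying sparse graph. Our hypothesis covers the first and third cases and is incomparable with the second.

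Dreier and Toruńczyk (2025) introduced merge-width, a family of parameters indexed by a radius. Bonamy and Geniet (2025) showed that bounded radius-2 merge-width implies linear neighborhood complexity. In the other direction, Dreier et al. (2026) showed that linear neighborhood complexity implies radius-1 merge-width $O(\log N)$.

### 1.4 Our Contributions

We remove both logarithms. If $\pi_G(m)\le Cm$, then $G$ has radius-1 merge-width $O(C^9)$ (Theorem 2.5) and complex sign rank $2^{C^{O(1)}}$ (Theorem 2.2). Every superlinear growth rate admits graphs of unbounded rank (Theorem 5.1).

It follows that a hereditary class whose graphs can be stored, up to isomorphism, in $O(1)$ bits per node can be decoded exactly from $O(1)$ latent dimensions (Corollary 2.3). We also determine when the cutoffs can be omitted (Corollary 5.2).

## 2 Classifying Low Rank Graphs

**Definition 2.1** (Lee, Zhang & Kondor, 2024). The *complex sign rank* of $G$ is the least $f$ for which there is $\mathbf Z\in\mathbb C^{N\times f}$ such that distinct nodes $x,y$ are adjacent exactly when $\mathfrak{Re}(\mathbf Z\mathbf Z^\top)_{xy}>0$. The *real sign rank* requires $\mathbf Z$ to be real.

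If $\mathbf Z=\mathbf Z_1+i\mathbf Z_2$, the decoded matrix is $\mathbf Z_1\mathbf Z_1^\top-\mathbf Z_2\mathbf Z_2^\top$. So $f$ complex dimensions are $f$ ordinary coordinates and $f$ cutoffs. Throughout, $C\ge2$ is an integer.

**Theorem 2.2.** *If $\pi_G(m)\le Cm$ for all $m\ge1$, then the complex sign rank of $G$ is at most $2^{O(C^{27}\log C)}$.*

The matrix we construct has no zero entries and has a negative diagonal, so the bound also holds for the classical sign rank.

A class of graphs is *hereditary* if it is closed under induced subgraphs. It is *small* if it has at most $N!\,2^{O(N)}$ labeled graphs on $N$ nodes. Sylvester, Zamaraev and Zhukovskii (2026) proved that every hereditary small class has linear neighborhood complexity. This gives the following.

**Corollary 2.3.** *Every hereditary small class has bounded complex sign rank.*

The proof of Theorem 2.2 passes through a decomposition. For a relation $R$ on $V$, write $R(x)=\{y:(x,y)\in R\}$.

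**Definition 2.4.** A *splitting sequence of width $k$* consists of partitions $\mathcal Q_1=\{V\},\mathcal Q_2,\dots,\mathcal Q_N$, each obtained from the previous one by cutting one part in two, and symmetric relations $V\times V=R_0\supseteq R_1\supseteq\dots\supseteq R_N=\emptyset$. For every $t\ge1$ we require:

1. $\mathbf A$ is constant on $(P\times Q)\setminus R_t$ for all $P,Q\in\mathcal Q_t$;
2. $R_{t-1}(x)$ meets at most $k$ parts of $\mathcal Q_t$ for every $x$.

Read backwards, this is a merge sequence of radius-1 width at most $k+1$ in the sense of Dreier and Toruńczyk (2025).

**Theorem 2.5.** *If $\pi_G(m)\le Cm$ for all $m\ge1$, then $G$ has a splitting sequence of width $O(C^9)$, computable in polynomial time. In particular, its radius-1 merge-width is $O(C^9)$.*

Section 4 converts a sequence of width $k$ into an embedding of dimension $(k+3)^{O(k^3)}$, which gives Theorem 2.2.

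## 3 Decomposing Graphs with Landmarks

### 3.1 Choosing the landmarks

Put
$$c=C+1,\qquad D=256c^2,\qquad T=2D^2+2D .$$
For $S\subseteq V$, let $\mathcal P(S)$ be the partition that makes each node of $S$ a singleton and groups the other nodes by $\Gamma(v)\cap S$. Such partitions are also used by Drabik et al. (2026). By hypothesis,
$$|\mathcal P(S)|\le\max\{1,c|S|\}. \tag{1}$$

A node $v$ is *constant* on a set $Q$ if row $v$ of $\mathbf A$ is constant there, and otherwise $v$ *splits* $Q$. Given nested sets $S_0\subseteq S_1\subseteq\cdots$, write $\mathcal P_i=\mathcal P(S_i)$. The *children* of $Q\in\mathcal P_i$ are the parts of $\mathcal P_{i+1}$ inside it. We call $Q$ *big* if it has at least $T$ children.

**Lemma 3.1.** *There are sets $S_0\subseteq\dots\subseteq S_N=V$ with $\mathcal P_0=\{V\}$ such that, for every $i<N$:*

- *(a) Every node splits at most $2c$ parts of $\mathcal P_i$.*
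- *(b) Every part of $\mathcal P_i$ meets $S_{i+1}$.*
- *(c) For every big $Q\in\mathcal P_i$ and every node $v$, there is $\mu(v,Q)\in\{0,1\}$ such that $v$ is constant with value $\mu(v,Q)$ on each child of $Q$, with fewer than $D$ exceptions. Moreover, $\mu(v,Q)$ depends on $v$ only through $\Gamma(v)\cap S_i$.*

The proof repairs violations at all levels together, until none remain. Rule 1 below is in the spirit of the closure lemma for sparse graphs of Drange et al. (2016). The other rules pass landmarks between adjacent levels in both directions, and the point is that this feedback stays bounded.

*Proof.* Fix an order on $V$, and call the least node of a part its *leader*. A leader remains a leader when the partition is refined.

Start with $S_N=V$ and all other $S_i$ empty. To *add $v$ at level $i$* is to insert it into $S_i,\dots,S_N$. Nodes may also receive an *$i$-mark* for each $i$, and initially there are none. Apply the following rules, for $0\le i<N$, as long as possible.

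1. If $v$ splits more than $2c$ parts of $\mathcal P_i$, add $v$ at level $i$.
2. If $Q\in\mathcal P_i$ has at least $D$ children meeting $\Gamma(v)$ and at least $D$ children meeting $V\setminus\Gamma(v)$, add $v$ at level $i$.
3. If $Q\in\mathcal P_i$ is disjoint from $S_{i+1}$, add a node of $Q$ at level $i+1$.
4. Suppose Rule 2 applies to $Q\in\mathcal P_i$ for no $v$. Let $W$ be the set of leaders of the children of $Q$. If at least $2D^2$ nodes of $W$ have no $i$-mark, then $i$-mark all of $W$ and add $2D$ nodes of $W$ at level $i$.

Each application enlarges some $S_i$ or creates a mark, so the process stops after $O(N^2)$ steps. At that point (a) and (b) hold.

*Proof of (c).* Call a set $W$ of at least $2D$ nodes *tight* if every node has fewer than $D$ neighbors or fewer than $D$ non-neighbors in $W$. Each row of $\mathbf A$ then has the same strict majority value on all subsets of $W$ of size at least $2D$. The set $W$ in Rule 4 is tight.

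Let $Q\in\mathcal P_i$ be big at the end, and let $W$ be the set of leaders of its children. Since Rule 2 does not apply, $W$ is tight, and the majority value $\mu(v,Q)$ of row $v$ on $W$ satisfies the first assertion. Since Rule 4 does not apply, at least $2D$ nodes of $W$ are $i$-marked.

Each of these nodes was marked by an application of Rule 4 at level $i$ to a part containing $Q$. Let $W^\circ$ be the set of leaders in the last such application. Leaders persist, so $W^\circ$ contains all the marked nodes of $W$. Hence each row has the same majority on $W$, on $W^\circ$, and on the $2D$ nodes of $W^\circ$ that were added to $S_i$. The last of these majorities depends only on $\Gamma(v)\cap S_i$.

*Proof that $\mathcal P_0=\{V\}$.* Let $s_i=|S_i|$ and $p_i=|\mathcal P_i|$ be the final sizes. We count the nodes added by each rule with index $i$.

- **Rule 1.** Each application increases $|\mathcal P_i|$ by more than $2c$. By (1), it adds at most $s_i/2$ nodes.
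- **Rule 2.** After an application, $Q\cap\Gamma(v)$ and $Q\setminus\Gamma(v)$ are unions of parts of $\mathcal P_i$, and each contains at least $D$ parts of $\mathcal P_{i+1}$. Both properties persist. Maintain a family of disjoint sets with these properties: at each application, discard the member containing $Q$, if any, and insert these two sets. The family grows each time, so the rule adds at most $p_{i+1}/D$ nodes.
- **Rule 3.** The added nodes lie in distinct parts of the final $\mathcal P_i$, so there are at most $p_i$ of them.
- **Rule 4.** Each application marks at least $2D^2$ new nodes, all of which are leaders of the final $\mathcal P_{i+1}$. The rule adds at most $2D\cdot p_{i+1}/(2D^2)=p_{i+1}/D$ nodes.

With $s_{-1}=p_{-1}=0$, we obtain for $i<N$
$$s_i\le s_{i-1}+p_{i-1}+\frac{s_i}{2}+\frac{2p_{i+1}}{D}.$$
Since $s_{i-1}\le p_{i-1}$, inequality (1) gives
$$p_i\le\max\Bigl\{1,\ 4c\,p_{i-1}+\frac{4c}{D}\,p_{i+1}\Bigr\}.$$
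Let $\rho=\max_i p_i/(16c)^i$. For $i<N$, the last display gives $p_i/(16c)^i\le\max\{1,\rho/4+\rho/4\}$. Also $p_N=N\le(16c)^N$. Thus $\rho\le\max\{1,\rho/2\}$, so $\rho\le1$ and $p_0=1$. ∎

### 3.2 Proof of Theorem 2.5

Take any chain $\mathcal Q_1,\dots,\mathcal Q_N$ of single cuts that passes through every $\mathcal P_i$. The *stage* of $t$ is the least $j\ge0$ such that $\mathcal P_{j+1}$ refines $\mathcal Q_t$. Then $\mathcal Q_t$ refines $\mathcal P_j$, and the stage is nondecreasing in $t$.

Let $t$ have stage $j$ and let $Q\in\mathcal Q_t$. Let $Q_j\in\mathcal P_j$ and $Q_{j-1}\in\mathcal P_{j-1}$ be the parts containing $Q$. A node $x$ *accepts* $Q$ at time $t$ if one of the following holds.

- (α) $x$ is constant on $Q_{j-1}$.
- (β) $Q_{j-1}$ is big, and $x$ is constant on $Q_j$ with value $\mu(x,Q_{j-1})$.
- (γ) $Q_j$ is big, and $x$ is constant on $Q$ with value $\mu(x,Q_j)$.

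For $j=0$ only (γ) is used. In every case $x$ is constant on $Q$. Acceptance has three further properties.

*It is inherited.* If $x$ accepts $Q$, then at later times it accepts every part inside $Q$. Within a stage this is immediate. At the next stage, (γ) implies (β), while (α) and (β) imply (α). At all later stages (α) holds, because $Q$ is a union of parts of $\mathcal P_{j+1}$.

*Nodes in one part of $\mathcal Q_t$ that accept $Q$ have the same value on $Q$.* If $Q_j$ is big, the value of an accepting node $x$ is $\mu(x,Q_j)$ in all three cases. If only $Q_{j-1}$ is big, the value is $\mu(x,Q_{j-1})$. If neither is big, then (α) holds, and by Lemma 3.1(b) the value can be read at a node of $Q_{j-1}\cap S_j$. Each of these values is determined by $\Gamma(x)\cap S_j$.

*Each node fails to accept at most $2cT^2$ parts.* By Lemma 3.1(a), condition (α) fails only inside $2c$ parts of $\mathcal P_{j-1}$. Each of them has fewer than $T$ children on which (β) fails: use Lemma 3.1(c) if it is big, and count all its children otherwise. For the same reason, each such child contains fewer than $T$ parts of $\mathcal Q_t$ on which (γ) fails. For $j=0$ only this last step is needed.

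For $1\le t<N$, let $R_t$ consist of the pairs $(x,y)$ such that neither node accepts the part of the other at time $t$. These relations are symmetric, and they decrease by inheritance. Put $R_0=V\times V$ and $R_N=\emptyset$.

For $t<N$, every entry of $(P\times Q)\setminus R_t$ lies in an accepting row or an accepting column of the block $P\times Q$. The accepting rows are constant with a common value, and so are the accepting columns. If both kinds exist they cross, so the two values agree. This proves condition 1 of Definition 2.4, which is trivial for $t=N$.

Finally, $R_t(x)$ meets at most $2cT^2$ parts of $\mathcal Q_t$, hence at most $2cT^2+1=O(C^9)$ parts of $\mathcal Q_{t+1}$. All steps take polynomial time. ∎

## 4 Decoding with Cutoffs

Fix a splitting sequence of width $k$. We decide adjacency by a program whose length depends only on $k$, and compile that program into an inner product.

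### 4.1 Reduction to two trees

A *rectangle of time $t$* is a block $P\times Q\subseteq R_{t-1}$ with $P,Q\in\mathcal Q_t$. Its *label* is the value of $\mathbf A$ on $(P\times Q)\setminus R_t$, or $0$ if that set is empty. This is essentially a signed tree model (Bonnet et al., 2024).

List the rectangles in order of time as $X_s\times Y_s$, for $0\le s\le n$, so that $X_0=Y_0=V$. Define
$$I(s)=\{r\le s:X_r\supseteq X_s\},\qquad J(s)=\{r\le s:Y_r\supseteq Y_s\},$$
and write $I_u(s)=I(s)\cap[0,u]$ and $J_u(s)=J(s)\cap[0,u]$.

For $r\le s$, the set $X_r$ either contains $X_s$ or is disjoint from it. So $r\in I(s)$ implies $I(r)=I_r(s)$. Thus $I(s)$ is the path from the root $0$ to $s$ in a tree on $\{0,\dots,n\}$, and the same holds for $J$. We write $s^-$ for the parent of $s$ in the first tree.

For $u\in I(a)$, group the elements $t\ge u$ of $I(a)$ according to $J_u(t)$. Call the groups the *$(u,a)$-classes*. This definition and the statements below have mirror images with $I$ and $J$ interchanged.

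**Lemma 4.1.** *There are at most $k$ $(u,a)$-classes. Moreover, for nodes $x,y$ put $a=\max\{s:x\in X_s\}$ and $b=\max\{s:y\in Y_s\}$. Then $\mathbf A_{xy}$ is the label of the rectangle with index*
$$t^*=\max\bigl(I(a)\cap J(b)\bigr).$$

*Proof.* Let rectangle $u$ have time $\tau$, and pick $x\in X_a$. If $t\ge u$ and $t\in I(a)$, then $Y_t\subseteq R_{\tau-1}(x)$. So $Y_t$ lies in one of at most $k$ parts of $\mathcal Q_\tau$, and that part determines $J_u(t)$.

For the second claim, $I(a)\cap J(b)$ indexes the rectangles containing $(x,y)$. Let $\beta_s$ be the block of $\mathcal Q_s$ containing $(x,y)$, and let $\tau$ be the last time at which this block is a rectangle. For $\tau\le s<N$, the block $\beta_{s+1}$ has an entry outside $R_s$. That entry lies in both $\beta_s\setminus R_s$ and $\beta_{s+1}\setminus R_{s+1}$. Hence $\mathbf A$ has the same value on $\beta_\tau\setminus R_\tau$ as on $\beta_N=\{(x,y)\}$. ∎

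### 4.2 Short programs have low rank

Let $F(p,q)$ be a function defined on a subset of a product of two finite sets. We say that $F$ has *cost* $r$ if there are positive functions $E_\varepsilon$ on its domain with the following property. For every real function $\varphi$ on its range, there are matrices $\mathbf M_\varepsilon$ of rank at most $r$ such that, on the domain,
$$\mathbf M_\varepsilon(p,q)/E_\varepsilon(p,q)\longrightarrow\varphi(F(p,q))\qquad(\varepsilon\to0^+).$$
A *table lookup*, meaning any function of $p$ alone, has cost 1.

A *program* is a finite decision tree acting on registers. Each instruction either stores $F(p,q)$ in a new register, for existing registers $p,q$, or branches on a comparison $p\le q$ of integers. Each leaf outputs 0 or 1. The functions used may depend on the graph. The next lemma extends an argument of Hatami et al. (2022) for equality queries.

**Lemma 4.2.** *Suppose a program with inputs $x,y\in V$ executes at most $L$ instructions, and its functions have cost at most $r$, where $r\ge2$. Then some matrix of rank at most $r^L$ is positive where the output is 1 and negative where it is 0.*

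*Proof.* Allow any number of input registers, ranging over a finite set of tuples. We show by induction on $L$ that the required strict signs are attained by a sum $\Phi$ of at most $r^L$ products of one-register functions. At a leaf, take $\Phi=\pm1$.

If the first instruction branches on $p\le q$, take $\varepsilon^{2p}\Phi_{\rm yes}+\varepsilon^{2q+1}\Phi_{\rm no}$. For small $\varepsilon$, the term of the branch actually taken determines the sign.

If it stores $z=F(p,q)$, write the function for the remaining program as $\sum_i\Psi_i\,\varphi_i(z)$, where the $\Psi_i$ are products over the old registers. Replace each $\varphi_i(z)$ by its matrix $\mathbf M_{i,\varepsilon}(p,q)$. This multiplies the number of products by at most $r$. After division by $E_\varepsilon>0$, the new function converges to the old one, so the signs agree for small $\varepsilon$. ∎

We use two kinds of function besides lookups.

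- **First difference.** Given tables of sets $S(p),S'(q)\subseteq\{0,\dots,n\}$, return the least element of $S(p)\,\triangle\,S'(q)$, or $n+1$ if the sets are equal.
- **Class maximum.** For $u\in I(a)$, let the *state* $\sigma(u,a)$ consist of $u$ and the family $\{J_u(t):t\in I(a),\ t\ge u\}$. The first argument is a state $\sigma$ together with one of its sets. The second is an index $a$ with $\sigma=\sigma(u,a)$. Return the maximum of the $(u,a)$-class corresponding to the chosen set.

The proofs of the next two lemmas are in Appendix A.

**Lemma 4.3.** *A first difference has cost 4, and a class maximum has cost $k+1$.*

**Lemma 4.4.** *Given $a$ and $u\in I(a)$, a program of $O(k^2)$ such instructions produces a list of $O(k^2)$ elements of $I(a)\cap[u,n]$ containing the minimum and the maximum of every $(u,a)$-class.*

### 4.3 Proof of Theorem 2.2

Look up $a$ and $b$ from $x$ and $y$. We find $t^*$ in $O(k^3)$ instructions.

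**Basic steps.** The test $J_u(t)=J_u(b)$ is a first difference followed by a comparison. The last common element $\ell$ of $J(t)$ and $J(b)$ is $t$ if $t=b$. Otherwise it is the parent, in the second tree, of their first difference. We have $t\in J(b)$ exactly when $\ell=t$. Also, $\min(J(b)\setminus J(t))$ is the first difference of $J(b)$ and $J(\ell)$, with $\min\emptyset=n+1$.

For $u\in I(a)$ define
$$K(u)=\{t\in I(a):t\ge u,\ J_u(t)=J_u(b)\}.$$
For $u\in J(b)$, define $K'(u)$ by interchanging $(I,a)$ and $(J,b)$. Each of these sets is empty or a class. By Lemma 4.4, $O(k^2)$ instructions find its maximum or show that it is empty. Since $t^*$ lies on both paths,
$$u\le t^*\ \Longrightarrow\ t^*\in K(u),\quad\text{and likewise for }K'. \tag{2}$$

**The search.** Start with $u_0=0$, so that $K(u_0)=I(a)$. In an even round $i$, compute $t_i=\max K(u_i)$.

If $t_i\in J(b)$, then $u_i\le t_i\le t^*$. By (2), $t_i=t^*$ and we are done.

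Otherwise put $u_{i+1}=\min(J(b)\setminus J(t_i))$, which exceeds $u_i$. If $u_{i+1}=n+1$ or $K'(u_{i+1})$ is empty, go to the final step. If not, start round $i+1$. Odd rounds are the mirror image of even rounds.

**The number of rounds.** Suppose an even round $i$ is started. For even $h\le i$ we have $K(u_i)\subseteq K(u_h)$, so $t_h\ge t_i\ge u_i$. Let $\delta_h$ be the first difference of $J(t_h)$ and $J(b)$. Then $u_h<\delta_h$, and $\delta_h\le u_{h+1}$ when $h<i$. Therefore
$$\delta_0<\delta_2<\dots<\delta_{i-2}\le u_i<\delta_i .$$
So $t_0,t_2,\dots,t_i$ lie in distinct $(u_i,a)$-classes. By Lemma 4.1 there are at most $2k$ rounds.

**The final step.** By symmetry, assume the last round $i$ is even, and put $t=t_i\in I(a)\setminus J(b)$. By (2), $t^*<u_{i+1}$, so $t^*\in J(t)$. Hence $t^*\le t$, and so $t^*\in I(t)$ as well. Let $w=\min(J(t)\setminus J(b))$. Since $J(t)\cap J(b)=J(t)\cap[0,w)$, we get
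$$t^*=\max\bigl(I(t)\cap J(t)\cap[0,w)\bigr).$$

Use the mirror image of Lemma 4.4 to find the least $t'\in J(t)$ with $t'\ge w$ and $I_w(t')=I_w(t)$. It exists because $t$ qualifies. An element of $I(t')\cap J(t')$ in $[w,t')$ would also qualify, so there is none. Below $w$, both paths of $t'$ agree with those of $t$. Therefore
$$t^*=\max\bigl((I(t')\cap J(t'))\setminus\{t'\}\bigr),$$
which is a table lookup from $t'$.

**The embedding.** The program outputs the label of $t^*$, which is $\mathbf A_{xy}$. By Lemmas 4.2 and 4.3, there is a matrix $\mathbf B=\sum_{j=1}^f\mathbf g_j\mathbf h_j^\top$ with $f\le(k+3)^{O(k^3)}$ that is positive on edges and negative elsewhere. Let $\mathbf Z$ have columns
$$\mathbf z_j=\tfrac1{\sqrt2}\bigl((\mathbf g_j+\mathbf h_j)+i(\mathbf g_j-\mathbf h_j)\bigr).$$
Then $\mathfrak{Re}(\mathbf Z\mathbf Z^\top)=\mathbf B+\mathbf B^\top$, which has the same signs as $\mathbf B$. Theorem 2.5 gives $k=O(C^9)$. ∎

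## 5 Lower Bounds for Graph Rank

We first show that linear growth is the threshold.

**Theorem 5.1.** *Let $g(m)/m\to\infty$. For every $f\ge1$ there is a graph $G$ of complex sign rank greater than $f$ with $\pi_G(m)\le\max\{2m,g(m)\}$ for all $m\ge1$. This graph also satisfies $\pi_G(m)\le(40f+1)m$.*

*Proof.* Choose $m_0$ such that $g(m)\ge(40f+1)m$ for $m>m_0$. Take a $40f$-regular graph $H$ of girth greater than $2m_0$ (Erdős & Sachs, 1963), and let $G$ be any spanning subgraph. The degree bound gives $\pi_G(m)\le40fm+1$.

Now let $1\le|S|\le m_0$. For each distinct set $\Gamma(v)\cap S$ of size at least two, join two of its elements by an auxiliary edge. An auxiliary cycle, including a double edge, would give a non-backtracking closed walk of length at most $2m_0$ in $H$. So there are at most $|S|-1$ such sets, and at most $2|S|$ sets $\Gamma(v)\cap S$ in all. Thus $G$ satisfies both bounds on $\pi_G$.

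We use Warren's theorem in the following form (Alon, 1995): for $M\ge l$, any $M$ real polynomials of degree at most $d$ in $l$ variables have at most $(8edM/l)^l$ sign patterns, zeros included. On the edges of $H$, the entries of $\mathfrak{Re}(\mathbf Z\mathbf Z^\top)$ are $20fN$ quadratics in $2fN$ real variables. They have at most $(160e)^{2fN}<2^{20fN}$ sign patterns. So one of the $2^{20fN}$ spanning subgraphs has no embedding in $\mathbb C^f$. ∎

Next we remove the cutoffs. Let $\theta(G)$ be the least number of cliques that partition $V$.

**Corollary 5.2.** *A class of graphs with linear neighborhood complexity and no isolated nodes has bounded real sign rank if and only if $\theta$ is bounded on it.*

*Proof.* Let $r$ and $f$ be the real and complex sign ranks of $G$. By Theorem 2.2, it suffices to prove $\log_5\theta\le r\le(2f+1)\theta$.

The real latent vectors are nonzero, so we may normalize them. The unit sphere of $\mathbb R^r$ is covered by $5^r$ balls of radius $1/2$, and the nodes in one ball form a clique. This is the lower bound.

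For the upper bound, let $\mathbf M=\mathfrak{Re}(\mathbf Z\mathbf Z^\top)$ represent $G$, and let the columns of $\mathbf U\in\mathbb R^{N\times2f}$ span its column space. For large $\tau$, all entries of $\mathbf U\mathbf U^\top+\tau\mathbf 1\mathbf 1^\top$ are positive. Obtain $\mathbf W$ from this matrix by zeroing the entries between different cliques. Then $\mathbf W$ is positive semidefinite, has rank at most $(2f+1)\theta$, and its column space contains that of $\mathbf M$. For large $s$, the matrix $\mathbf M+s\mathbf W$ is therefore positive semidefinite and has the rank of $\mathbf W$. Its off-diagonal signs are those of $\mathbf M$. ∎

## 6 Conclusion

Linear growth of the shatter function guarantees exact decoding with cutoffs in a dimension independent of the size of the graph, and no superlinear growth rate does. The result concerns capacity: we have not bounded the precision of the latent vectors or shown that training finds them.

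Two questions remain. The optimal dimension lies between $\Omega(C)$ and $2^{C^{O(1)}}$, and it may be polynomial in $C$. Our proof also uses linear growth for both rows and columns, which is automatic for graphs. We do not know whether one side suffices for rectangular matrices.

## Appendix A: Proofs of Lemmas 4.3 and 4.4

### A.1 Costs of the two instructions

**First difference.** Put
$$H_\varphi(p,q)=\varepsilon^{n+1}\varphi(n+1)+\sum_{t\in S(p)}\varepsilon^t\varphi(t)-\sum_{t\in S'(q)}\varepsilon^t\varphi(t),$$
extending $\varphi$ by zero where needed. This matrix has rank at most 2. Let $H_1$ be the same expression with the constant function 1. If $z$ is the first difference, the entrywise product $H_\varphi H_1$ equals $\varepsilon^{2z}(\varphi(z)+O(\varepsilon))$. It has rank at most 4, and we take $E_\varepsilon=\varepsilon^{2z}$.

**Class maximum.** Fix $\varphi$ and $\varepsilon<1$, and number the sets of each state. For $u\in I(a)$, define $\mathbf h(u,a)\in\mathbb R^{k+1}$ as follows. For $i\le k$, its $i$th entry is the sum of $\varepsilon^{-t}\varphi(t)$ over the $i$th $(u,a)$-class, or 0 if there is no such class. Its last entry is 1. If $z$ is the maximum of the $i$th class, then the $i$th entry is $\varepsilon^{-z}(\varphi(z)+O(\varepsilon))$.

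Let $u\ne0$ and $\sigma=\sigma(u,a)$. The state $\sigma(u^-,a)$ is obtained by intersecting the sets of $\sigma$ with $[0,u^-]$ and adjoining $J(u^-)$. It depends only on $\sigma$, and we call it $\sigma^-$. The new class sums are obtained by adding the sums of the classes that merge and including the term for $u^-$. Hence
$$\mathbf h(u^-,a)=\mathbf T_\sigma\,\mathbf h(u,a)$$
for a matrix $\mathbf T_\sigma$ that depends on $(u,a)$ only through $\sigma$.

For small $\eta>0$, all the matrices $\mathbf T_\sigma+\eta\mathbf I$ are invertible. Define $\mathbf G_\sigma=\mathbf G_{\sigma^-}(\mathbf T_\sigma+\eta\mathbf I)$, with $\mathbf G_\sigma=\mathbf I$ when $u=0$. If $\sigma=\sigma(u,a)$, then $\mathbf G_\sigma$ is an initial factor of the product $\mathbf G_{\sigma(a,a)}$. Therefore
$$\mathbf G_\sigma^{-1}\,\mathbf G_{\sigma(a,a)}\,\mathbf h(a,a)\longrightarrow\mathbf h(u,a)\qquad(\eta\to0).$$

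The $i$th entry on the left is the inner product of two vectors in $\mathbb R^{k+1}$, one depending on $(\sigma,i)$ and the other on $a$. It thus defines a matrix $\mathbf M_\varepsilon$ of rank at most $k+1$. Choose $\eta$ so that the error is at most $\varepsilon$ on the finite domain, and take $E_\varepsilon=\varepsilon^{-z}$. ∎

### A.2 Listing the extremes of the classes

The state $\sigma(u,a)$ depends on two registers, so it cannot be looked up. We instead move to positions where one register determines the state.

Let $\nu(v,d)$ be the number of $(v,d)$-classes. For $d\in I(a)$ with $d\ge u$, put
$$\omega(d)=\max\{\nu(v,d):v\in I(d),\ v\ge u\}.$$
Then $\omega(u)=1$, and $\omega$ grows by 0 or 1 at each step along $I(a)$. For $1\le j\le\omega(a)\le k$, let $d_j$ and $a_j$ be the first and last $d$ with $\omega(d)=j$. Thus $d_1=u$ and $a_{\omega(a)}=a$, while $a_j=d_{j+1}^-$ for smaller $j$.

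**Finding the $d_j$.** Let $\lambda_j(d)$ be the largest $v\in I(d)$ with $\nu(v,d)\ge j$, or $-1$ if there is none. This is a table lookup, and $\omega(d)\ge j$ holds exactly when $\lambda_j(d)\ge u$. Define
$$B_j=\{d\ne0:\lambda_j(d)>\lambda_j(d^-)\},$$
a set that depends on neither $u$ nor $a$. For $j\ge2$ it contains $d_j$.

Suppose $d\in B_j\cap I(a)$ and $u<d<d_j$. Then $v=\lambda_j(d)$ satisfies $0\le v<u$ and $\nu(v,d)\ge j>\nu(v,d^-)$. So $J_v(d)$ differs from $J_v(t)$ for every $t\in I(a)\cap[v,d)$. Consequently $d$ is the minimum of its $(u,a)$-class, and there are at most $k$ such $d$.

We can therefore reach $d_j$ from $u$ by visiting at most $k+1$ successive elements of $B_j\cap I(a)$, testing $\lambda_j\ge u$ at each. The element following $z\in I(a)$ is the first difference of $B_j\cap I(a)$ and $B_j\cap I(z)$. All the $d_j$ and $a_j$ are found in $O(k^2)$ instructions.

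**Minima.** Let $t>u$ be the minimum of a $(u,a)$-class. For every $v\in I(a)\cap[u,t)$, the element $t$ forms a $(v,t)$-class by itself, so $\nu(v,t)=\nu(v,t^-)+1$. Hence $\omega(t)>\omega(t^-)$, and $t$ is one of the $d_j$. The remaining minimum is $u=d_1$.

**Maxima.** Put $v_j=\lambda_j(d_j)$, so that $u\le v_j\le d_j$. The family of $\sigma(v_j,d_j)$ has $j$ sets. It is contained in the family of $\sigma(v_j,a_j)$, which has at most $\omega(a_j)=j$ sets. The two states are therefore equal, and $\sigma(v_j,a_j)$ can be looked up from $d_j$. With $j$ class maximum instructions we list the maxima of all $(v_j,a_j)$-classes.

Let $t$ be the maximum of a $(u,a)$-class, and put $j=\omega(t)$. Then $v_j\le t\le a_j$. Since $v_j\ge u$, the $(v_j,a_j)$-class of $t$ is contained in its $(u,a)$-class. So $t$ is the maximum of the smaller class too, and it has been listed. ∎
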